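# Sufficient Conditions along Rays under One-Sided Hessian Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-Tal and Zowe proved that a stationary point in $\mathbb R^n$ is a strict local minimizer if all second directional derivatives are positive and the gradient is Lipschitz at that point. We allow the gradient bound to fail, provided that, where it fails, the suitably shifted Hessian lies in a given cone in the viscosity sense. For $n\ge2$ and lower semicontinuous functions, we determine all closed, monotone, orthogonally invariant cones for which the test along rays remains valid. They are the cones that omit $\operatorname{diag}(1,-1,\dots,-1,0)$, the first axis being the gradient direction. If the cone merely omits the nonzero positive semidefinite matrices, then uniform positivity along almost all rays characterizes quadratic growth.

**Key Words.** Dini and Hadamard derivatives, sufficient optimality conditions, isolated minimizers, subjets, nonsmooth optimization.

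## 1. Directional Derivatives and Hessian Cones

Throughout, $n\ge 2$, $|\cdot|$ is the Euclidean norm, and $f$ is a real function that is lower semicontinuous (lsc) in a neighborhood of $\bar x\in\mathbb R^n$. For real $m\ge1$, put

$$D_mf(\bar x;h):=\liminf_{t\to0^+}t^{-m}[f(\bar x+th)-f(\bar x)],\tag{1}$$

$$H_mf(\bar x;h):=\liminf_{t\to0^+,\ h'\to h}t^{-m}[f(\bar x+th')-f(\bar x)].\tag{2}$$

Infinite values are allowed. Compactness of the unit sphere gives

$$c_m(f):=\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)}{|x-\bar x|^m}=\min_{|h|=1}H_mf(\bar x;h).\tag{3}$$

If $c_m(f)>0$, then $\bar x$ is called an *isolated minimizer of order $m$*. Such a point is a strict local minimizer. The characterization (3) by the Hadamard derivative (2) is well known; see Studniarski (Ref. 2) and Ivanov (Ref. 3). However, (2) involves all sequences tending to $\bar x$, whereas the Dini derivative (1) involves one ray at a time. We ask when (1) is enough.

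Ben-Tal and Zowe (Ref. 1) use the one-sided directional derivative $f'(\bar x;h)$ and

$$f''(\bar x;h):=\lim_{t\to0^+}t^{-2}[f(\bar x+th)-f(\bar x)-tf'(\bar x;h)].$$

Their Theorem 3.2 assumes that $f$ is differentiable near $\bar x$, with

$$|f'(x)-f'(\bar x)|\le K|x-\bar x|.\tag{4}$$

It states that $\bar x$ is a strict local minimizer if

$$f'(\bar x)=0,\qquad f''(\bar x;h)\text{ exists and is positive for all }h\ne0.\tag{5}$$

Ginchev, Guerraggio, and Rocca (Ref. 4) treated lower derivatives of $C^{1,1}$-functions. Both results were extended by Bednařík and Pastor (Ref. 5), whose theorem is the closest to ours. They call $f$ *$\ell$-stable* at $\bar x$ if, for $x$ near $\bar x$ and all $h$,

$$|D_1f(x;h)-D_1f(\bar x;h)|\le K|x-\bar x|\,|h|.$$

For continuous $\ell$-stable $f$, they obtain $c_2(f)>0$ from $D_1f(\bar x;h)=0$ and $D_2f(\bar x;h)>0$, $h\neq 0$. All these hypotheses bound the slope of $f$ by $K|x-\bar x|$. Ours will place no bound on the slope.

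A pair $(p,A)$ is a *subjet* of $f$ at $x$ if $p=\varphi'(x)$ and $A=\varphi''(x)$ for some function $\varphi$, of class $C^2$ near $x$, such that $f-\varphi$ has a local minimum at $x$; see Ref. 6. If $f$ is $C^2$ near $x$, then $p=f'(x)$ and $A\le f''(x)$ in the order of symmetric matrices.

A *Hessian cone* is a closed, possibly empty, set $\Gamma$ of pairs $(\nu,A)$, with $|\nu|=1$ and $A$ symmetric, that has the following property:

$$(\nu,A)\in\Gamma,\quad \sigma>0,\quad B\le\sigma A,\quad O\text{ orthogonal}\quad\text{imply}\quad(O\nu,OBO^T)\in\Gamma.$$

It is *direction-free* if membership does not depend on $\nu$.

**Definition 1.1.** The function $f$ is *$\Gamma$-stable of order $m$* at $\bar x$ if there are $K\ge1$ and $\varepsilon>0$ such that, for every subjet $(p,A)$ at a point $x$ with $0<|x-\bar x|<\varepsilon$,

$$|p|>K|x-\bar x|^{m-1}\quad\text{implies}\quad\Big(\frac p{|p|},\ A-\frac{K|p|}{|x-\bar x|}I\Big)\in\Gamma.\tag{6}$$

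Every subjet satisfies $p^Th\le D_1f(x;h)$. Hence, under the hypotheses of the sufficiency theorems of Refs. 1, 4, and 5 just quoted, (6) holds with $m=2$ and $\Gamma=\emptyset$. Our subject is the case of nonempty $\Gamma$.

One configuration turns out to be decisive. For orthonormal vectors $\nu$ and $e$, let

$$R(\nu,e):=2\nu\nu^T+ee^T-I.$$

This matrix has the eigenvalue $1$ on $\nu$, the eigenvalue $0$ on $e$, and the eigenvalue $-1$ on their orthogonal complement. We call $(\nu,R(\nu,e))$ a *ridge pair*. A Hessian cone contains either all ridge pairs or none.

Our main result, Theorem 3.2, says that $\Gamma$-stability can replace (4) if and only if $\Gamma$ contains no ridge pair. Section 2 proves the necessity, and Section 3 the sufficiency. Theorem 3.3 gives a test along almost all rays for cones without nonzero positive semidefinite matrices.

Several ideas come from elliptic equations. Inequalities imposed only where the gradient is large were studied by Imbert and Silvestre (Ref. 7). Their estimate is used in Theorem 3.3, and all other proofs are self-contained. Testing an invariant cone on the Hessians of radial functions underlies the Riesz characteristic of Harvey and Lawson (Ref. 8). Powers of the distance are standard barriers near low-dimensional sets; see Lundström (Ref. 9) for the $p$-Laplacian near such sets. It is also classical that segments are nonthin for superharmonic functions in the plane but thin in higher dimensions; see Aikawa and Gardiner (Ref. 10). What we add is the resulting optimality test and the exact classification of the cones.

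## 2. Necessary Conditions on the Cone

We first identify cones for which the test fails. The letter $C$ denotes constants that may change from line to line, and $e_1,\dots,e_n$ is the standard basis.

**Theorem 2.1.** Let the Hessian cone $\Gamma$ contain a ridge pair. Then there is a function $f$, of class $C^1$ near $\bar x=0$ and $C^\infty$ away from $0$, which is $\Gamma$-stable of order 2 and satisfies (5), but has no local minimum at $0$.

**Proof.** Write $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and $r=|y|$, with $|x|<1/10$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. For $s>0$ and $\tau:=r/s\le1/2$, put

$$k=\log(1/s),\qquad z=\tau^2+s,\qquad \ell=\sqrt{\log(1/z)},$$

$$g=s^2(k^{-1/2}\ell-k^{-1/3}),\qquad f=r^2+\chi(\tau)g.$$

Extend $f$ evenly in $s$, and let $f=r^2$ at all remaining points. Then $f$ is smooth away from $0$. By symmetry, it suffices to consider $s\ge0$.

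*Step 1: Derivatives.* For $\tau\le 1/2$, we have $s\le z<1/\mathrm e$, so $1<\ell\le k^{1/2}$. With $y$ fixed, $|sz_s|\le2z$, $|s^2z_{ss}|\le6z$, and $sk_s=-1$. Consequently,

$$|g|+s|g_s|+s^2|g_{ss}|\le Cs^2(k^{-1/2}\ell+k^{-1/3})\le Cs^2.\tag{7}$$

Moreover,

$$\nabla_yg=-\sigma y,\qquad \sigma:=\frac{k^{-1/2}}{z\ell},\qquad |s\sigma_s|\le C\sigma.\tag{8}$$

For $r>0$, let $\omega=(0,y/r)$ and $P=I-e_1e_1^T-\omega\omega^T$. Differentiating (8) shows that the $y$-block of $g''$ is

$$\sigma(\gamma\omega\omega^T-P),\qquad \gamma:=(2-\ell^{-2})\frac{\tau^2}z-1\le1-\ell^{-2}.\tag{9}$$

Since $\sigma r\le s\tau/(\tau^2+s)\le\sqrt s/2$, the function $f$ is $C^1$, with $f'(0)=0$. Outside the cone $\tau<1/4$, formulas (7)–(9) give $|f'(x)|\le C|x|$ and $\|f''(x)\|\le C$.

*Step 2: Behavior at the origin.* On the axis, $f(s,0)=s^2(1-k^{-1/3})$, so $f''(0;\pm e_1)=1$. Along any other ray with $\tau\le1/2$, the quantity $\ell$ stays bounded while $k\to\infty$. Thus $f''(0;(s,y))=|y|^2$ whenever $y\ne0$, and (5) holds.

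On the other hand, at points with $\tau^2=1/k$ and $s$ small,

$$s^{-2}f\le k^{-1}+k^{-1/2}\sqrt{\log k}-k^{-1/3}<0.$$

So $0$ is not a local minimizer.

*Step 3: Stability.* Let $K$ be large and $|f'(x)|>K|x|$. The constants $C$ below do not depend on $K$. By Step 1, $\tau<1/4$ and $\big||f'(x)|-s\sigma\tau\big|\le Cs$. Hence

$$\tfrac12|f'(x)|\le s\sigma\tau\le2|f'(x)|,\qquad\sigma\tau\ge1.\tag{10}$$

In particular, $r>0$. From (7)–(10),

$$f''(x)\le\sigma(\gamma\omega\omega^T-P+C\tau I).\tag{11}$$

The vector $\nu=f'(x)/|f'(x)|$ lies in the plane spanned by $e_1$ and $\omega$. Choose a unit vector $e\perp\nu$ in that plane, so that $R(\nu,e)=\nu\nu^T-P$. We claim that

$$\gamma\omega\omega^T\le\nu\nu^T+C\tau I.\tag{12}$$

If $\tau^2\le s$, then $\gamma\le0$ and (12) is clear. Otherwise, $\tau^2\le z\le2\tau^2$. This gives $(\sigma\tau)^{-1}\le2k^{1/2}\tau\ell$ and, by (10), $k^{1/2}\le1/\tau$. Using (7) and (10), we get

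$$\alpha:=|\omega^Te|=\frac{|g_s|}{|f'(x)|}\le C(\ell+k^{1/6})\tau\ell\le C\tau^{2/3}\ell^2.$$

For every vector $v$, we have $|\omega^Tv|\le|\nu^Tv|+\alpha|v|$. Apply the inequality $(1-\eta)(a+b)^2\le a^2+b^2/\eta$, valid for $0<\eta<1$, with $\eta=\ell^{-2}$. By (9),

$$\gamma\omega\omega^T\le\nu\nu^T+\alpha^2\ell^2I.$$

Since $\ell^2\le2\log(1/\tau)$, we have $\alpha^2\ell^2\le C\tau^{4/3}\ell^6\le C\tau$. This proves (12).

Finally, (10)–(12) and $|x|\le2s$ yield

$$f''(x)-C\frac{|f'(x)|}{|x|}I\le\sigma R(\nu,e).$$

As $\Gamma$ contains every ridge pair, (6) holds for large $K$. □

For larger cones, even uniform positivity of the second derivative is insufficient.

**Theorem 2.2.** Let $\Gamma$ be a direction-free Hessian cone containing a nonzero positive semidefinite matrix. Then the function in Theorem 2.1 can be chosen with $f''(0;h)=|h|^2$ for all $h$.

**Proof.** Take a smooth $\psi:\mathbb R\to[0,1]$, supported in $(1,2)$, with $\psi(3/2)=1$. Put $t_j=4^{-j}$ and

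$$f(s,y)=s^2+|y|^2-5\sum_{j\ge1}t_j^2\,\psi(|y|/t_j)\,\psi(s/t_j^{3/2}).$$

The summands have disjoint supports and gradients of size $O(t_j^{1/2})$. Thus $f$ is $C^1$, smooth away from $0$, and $f'(0)=0$.

On the $j$th support, $0<s/|y|<2t_j^{1/2}$. Each ray therefore meets only finitely many supports, and $f''(0;h)=|h|^2$. But $f<0$ where $|y|=\frac32t_j$ and $s=\frac32t_j^{3/2}$.

The $y$-block of $f''(x)$ is bounded by a constant $C$. Hence, for each $x\ne0$, there is $\sigma>0$ with

$$f''(x)\le(C+1)I+\sigma e_1e_1^T.$$

By hypothesis, $(\nu,\sigma e_1e_1^T)\in\Gamma$ for all $\nu$. So (6) holds with $m=2$ and $K^2\ge C+1$. □

## 3. Sufficient Conditions

When ridge pairs are excluded, the derivatives along rays determine the Hadamard derivatives.

**Theorem 3.1.** Let $\Gamma$ be a Hessian cone without ridge pairs. Let $f$ be lsc near $\bar x$ and $\Gamma$-stable of order $m\ge1$ at $\bar x$. If $D_mf(\bar x;h)>-\infty$ for a dense set of unit vectors $h$, then

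$$H_mf(\bar x;h)=D_mf(\bar x;h),\qquad\text{for all }h\ne0.\tag{13}$$

In particular, $c_m(f)=\min_{|h|=1}D_mf(\bar x;h)$.

For the proofs, normalize $\bar x=0$ and $f(0)=0$, and decrease $\varepsilon$ so that $f$ is lsc on $|x|<\varepsilon$. Put

$$f_t(x):=t^{-m}f(tx),\qquad\mu(t):=\sup_{|x|\le t}[-f(x)].$$

Lower semicontinuity gives $0\le\mu(t)<\infty$ for $t<\varepsilon$. A subjet $(p,A)$ of $f_t$ at $x$ corresponds to the subjet $(t^{m-1}p,t^{m-2}A)$ of $f$ at $tx$. Thus, for $2t<\varepsilon$, the function $f_t$ satisfies (6) on $0<|x|\le2$ with the same $K$.

The first lemma carries a lower bound from a segment to a cylinder around it.

**Lemma 3.1.** Let $\Gamma$ contain no ridge pair, and let $f$ satisfy (6). There are $\beta,\rho\in(0,1/2]$, depending only on $\Gamma,K,m$, with the following property. Let $|h|=1$, $0<2t<\varepsilon$, $a\in\mathbb R$, $M\ge1$, and

$$Z=\{(1+s)h+y:\ |s|\le1/2,\ y\perp h,\ |y|\le\rho\}.$$

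Suppose that $f_t\ge a-M$ on $Z$ and that $f_t((1+s)h)\ge a-4Ms^2$ for $|s|\le1/2$. Then

$$f_t\ge\varphi:=a-M\big[(|y|/\rho)^\beta+4s^2\big]\qquad\text{on }Z.\tag{14}$$

**Proof.** The ridge pairs form a compact set disjoint from the closed set $\Gamma$. So there is $d\in(0,1]$ such that $(\nu,A)\notin\Gamma$ whenever $|\nu-\nu_0|\le d$ and $\|A-R_0\|\le d$ for some ridge pair $(\nu_0,R_0)$. Here $\|\cdot\|$ is the operator norm. Let $\beta=d/2$, and choose $\rho>0$ with

$$\beta/\rho>\max\{8/d,\ 2^{m-1}K\},\qquad(1+4K)\rho\le d/2.$$

Note that $1/2\le|x|\le2$ on $Z$.

If (14) fails, the lsc function $f_t-\varphi$ attains a negative minimum at some $x\in Z$. The hypotheses exclude $y=0$, $|y|=\rho$, and $|s|=1/2$. Thus $x$ is an interior point near which $\varphi$ is smooth, and $(p,A)=(\varphi'(x),\varphi''(x))$ is a subjet of $f_t$.

Write $r=|y|$, $\omega=y/r$, and $G=\beta r^{\beta-1}\rho^{-\beta}\ge\beta/\rho$. Then

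$$p=-M(G\omega+8sh),\qquad A=\frac{MG}r\big[R(-\omega,h)-\beta\omega\omega^T\big]-8Mhh^T.$$

It follows that

$$K|x|^{m-1}<MG\le|p|\le2MG,\qquad\Big|\frac p{|p|}+\omega\Big|\le\frac8G\le d,$$

and

$$\Big\|\frac r{MG}\Big(A-\frac{K|p|}{|x|}I\Big)-R(-\omega,h)\Big\|\le\beta+\frac{8r}G+4Kr\le d.$$

By the choice of $d$, this contradicts (6). □

To use Lemma 3.1 with $M$ independent of $t$, we need $\mu(t)=O(t^m)$. This bound is not among our hypotheses, and the next lemma will supply it.

**Lemma 3.2.** Suppose that, for some $C\ge0$ and all small $x\ne0$,

$$-f(x)\le C|x|^m+2^{-m-1}\mu(2|x|).\tag{15}$$

Then $\mu(t)=O(t^m)$ as $t\to0^+$.

**Proof.** Let (15) hold for $0<|x|\le t_0$, where $2t_0<\varepsilon$. Taking suprema, we see that $w(t)=t^{-m}\mu(t)$ satisfies

$$w(t)\le C+\tfrac12w(2t),\qquad 0<t\le t_0.$$

Choose $W\ge2C$ with $w\le W$ on $[t_0,2t_0]$. Induction over the intervals $[2^{-j}t_0,2^{1-j}t_0]$ gives $w\le W$ on $(0,2t_0]$. □

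**Proof of Theorem 3.1.** Let $\eta=2^{-(m+1)/\beta}\rho$. Consider the open cones

$$\{t(h+y):\ t>0,\ y\perp h,\ |y|<\eta\},$$

where $|h|=1$ and $D_mf(0;h)>-\infty$. By density, they cover the unit sphere. Finitely many of them, with axes $h_1,\dots,h_N$, therefore cover $\mathbb R^n\setminus\{0\}$. There is $a_0\le0$ such that $f_t((1+s)h_i)\ge a_0$ for all $i$, all $|s|\le1/2$, and all small $t$.

Write a small $x\ne0$ as $t(h_i+y)$, with $y\perp h_i$ and $|y|<\eta$. Then $t\le|x|$. Lemma 3.1, with $a=a_0$ and $M=1+t^{-m}\mu(2t)$, gives

$$f(x)\ge t^m(a_0-2^{-m-1}M)\ge(a_0-1)|x|^m-2^{-m-1}\mu(2|x|).$$

By Lemma 3.2, there is $C_1$ such that $f_t\ge-C_1$ on $|x|\le2$ for all small $t$.

Now let $h$ be any unit vector. Since $H_m\le D_m$, we may assume that $D_mf(0;h)>-\infty$. Take real numbers $a<b<D_mf(0;h)$. Because $b>a$, we can choose $M\ge\max\{1,a+C_1\}$ so large that

$$b(1+s)^m\ge a-4Ms^2,\qquad|s|\le1/2.$$

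For all small $t$, we have $f_t((1+s)h)\ge b(1+s)^m$ on this interval. So (14) holds with a function $\varphi$ independent of $t$. This function is continuous, $\varphi(h)=a$, and $Z$ is a neighborhood of $h$. Hence $H_mf(0;h)\ge a$.

Letting $a$ increase to $D_mf(0;h)$ proves (13) for unit vectors, and homogeneity gives it for all $h\neq0$. The last assertion follows from (3). □

Together with Theorem 2.1, this gives the main result.

**Theorem 3.2.** For a Hessian cone $\Gamma$ in dimension $n\ge2$, the following are equivalent.

(a) $\Gamma$ contains no ridge pair.

(b) For every $m\ge1$ and every $f$ that is lsc near $\bar x$ and $\Gamma$-stable of order $m$ at $\bar x$, the point $\bar x$ is an isolated minimizer of order $m$ if and only if

$$D_mf(\bar x;h)>0,\qquad\text{for all }h\ne0.$$

(c) Every $C^1$-function that is $\Gamma$-stable of order 2 at $\bar x$ and satisfies (5) has a local minimum at $\bar x$.

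**Proof.** Assume (a). The "if" part of (b) follows from Theorem 3.1, where the minimum is attained. The "only if" part is immediate from the definitions. Under (5), we have $D_2f(\bar x;h)=f''(\bar x;h)$, so (b) implies (c). Theorem 2.1 shows that (c) implies (a). □

For $\Gamma=\emptyset$, statement (b) with $m=2$ contains the theorems of Refs. 1, 4, and 5 quoted above. With $m=1$, it contains the first-order test for Lipschitz functions in Ref. 1, Theorem 3.1. A nonlinear first derivative can be accommodated by subtracting it.

**Corollary 3.1.** Let $f'(\bar x;h)$ and $f''(\bar x;h)$ exist and be finite for all $h$, with $f'(\bar x;\cdot)$ lsc. Suppose that $F(x):=f(x)-f'(\bar x;x-\bar x)$ is lsc near $\bar x$ and $\Gamma$-stable of order 2, where $\Gamma$ has no ridge pair. If $f'(\bar x;\cdot)\ge0$ and

$$f''(\bar x;h)>0\qquad\text{for all }h\ne0\text{ with }f'(\bar x;h)=0,$$

then $\bar x$ is an isolated minimizer of $f$ of order 2.

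**Proof.** Theorem 3.1 gives $H_2F(\bar x;h)=f''(\bar x;h)$ for $h\ne0$. The quotients in (2) for $f$ and $F$ differ by $t^{-1}f'(\bar x;h')\ge0$. Hence $H_2f(\bar x;h)=+\infty$ if $f'(\bar x;h)>0$, and $H_2f(\bar x;h)\ge f''(\bar x;h)>0$ otherwise. Now use (3). □

Some cones that contain ridge pairs still admit a test along rays. The positivity must then be uniform, but a null set of directions may be ignored.

**Theorem 3.3.** Let the Hessian cone $\Gamma$ contain no pair $(\nu,A)$ with $A\ge0$ and $A\ne0$. Let $f$ be lsc near $\bar x$ and $\Gamma$-stable of order $m\ge1$ at $\bar x$. Then

$$c_m(f)=\operatorname*{ess\,inf}_{|h|=1}D_mf(\bar x;h),\tag{16}$$

with respect to surface measure.

By Theorem 2.2, the hypothesis on $\Gamma$ is also necessary when $m=2$ and $\Gamma$ is direction-free. We make no such claim for other cones.

The proof uses the $L^\varepsilon$-estimate of Imbert and Silvestre (Ref. 7), which reads as follows. Let $B(z,r)$ denote an open ball, and let $A^\pm\ge0$ be the positive and negative parts of $A$. Given $n$ and $\Lambda\ge1$, there are $\gamma_0,\delta,C_0>0$ with this property. Suppose that $v\ge0$ is lsc on $B(0,2)$, that $\inf_{B(0,1)}v\le1$, and that

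$$\operatorname{tr}A^+-\Lambda\operatorname{tr}A^--\Lambda|p|\le1\qquad\text{for all subjets with }|p|\ge\gamma_0.\tag{17}$$

Then $\{v>T\}\cap B(0,1)$ has measure at most $C_0T^{-\delta}$ for every $T>0$.

Consequently, we may fix $T=T(n,\Lambda)>1$ so that every nonnegative lsc function on $B(0,2)$ that satisfies (17), and is at least $T$ on half of $B(0,1)$, is at least $1$ on all of $B(0,1)$.

**Proof of Theorem 3.3.** On the compact set $\{(\nu,A)\in\Gamma:\|A\|=1\}$, we have $\|A^-\|>0$. So there is $L\ge1$ with $\|A\|\le L\|A^-\|$ on $\Gamma$.

Put $K_1=2^{m-1}K$. By (6), a subjet of $f_t$ at a point with $1/2\le|x|\le2$ and $|p|>K_1$ satisfies

$$\|A^+\|\le L\|A^-\|+2(L+1)K|p|.$$

With $\Lambda=2n(L+1)K$, it follows that

$$\operatorname{tr}A^+\le\Lambda(\operatorname{tr}A^-+|p|).\tag{18}$$

Let $\theta=1-1/T$. Suppose that $|z|=1$, $a\in\mathbb R$, $M>0$, and

$$0<r<\min\{1/4,\ \gamma_0M/(TK_1)\}.$$

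By (18), the function $v(w)=(T/M)[f_t(z+rw)-a+M]$ satisfies (17) on $B(0,2)$. Therefore, if $f_t\ge a$ on at least half of $B(z,r)$, then

$$f_t\ge a-M\text{ on }B(z,2r)\quad\text{implies}\quad f_t\ge a-\theta M\text{ on }B(z,r).\tag{19}$$

The inequality $\le$ in (16) is clear. For the converse, we may assume that the essential infimum is not $-\infty$. Take real numbers $a<b$ below it and an integer $N\ge1$. Choose

$$0<r_0<\min\{1/4,\ \gamma_0\theta^N/(TK_1)\}$$

so small that $b|x|^m\ge a$ whenever $\big||x|-1\big|<r_0$.

For almost every $x$, we have $f_t(x)\ge b|x|^m$ for all sufficiently small $t$. By dominated convergence, the measure of $\{x\in B(0,2):f_t(x)<b|x|^m\}$ tends to zero. Thus, for all small $t$, we have $f_t\ge a$ on at least half of each ball $B(z,2^{-j}r_0)$ with $|z|=1$ and $0\le j<N$.

Put $M_0=1+|a|+t^{-m}\mu(2t)$, so that $f_t\ge a-M_0$ on $B(0,2)$. Apply (19) successively with $r=2^{-j}r_0$ and $M=\theta^jM_0$, for $j=0,\dots,N-1$. For all small $t$ and all unit vectors $z$, we obtain

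$$t^{-m}f(tz)\ge a-\theta^N\big[1+|a|+t^{-m}\mu(2t)\big].\tag{20}$$

First choose $N$ with $\theta^N\le2^{-m-1}$. Then (20) implies (15), so $\mu(t)=O(t^m)$. Returning to (20) with arbitrary $N$, we get $c_m(f)\ge a-C\theta^N$, with $C$ independent of $N$. Let $N\to\infty$, and then let $a$ increase to the essential infimum. □

We now give explicit cones. Write $\lambda_1(A)\le\dots\le\lambda_n(A)$ for the eigenvalues of $A$, and put $\lambda_i^-=\max\{-\lambda_i,0\}$.

**Example 3.1.** For $\alpha,L\ge0$, the inequality

$$\nu^TA\nu\le\alpha\lambda_1^-(A)+L\lambda_{n-1}^-(A)\tag{21}$$

defines a Hessian cone. At a ridge pair, the left side is $1$. The right side is $\alpha$ for $n\ge3$ and $0$ for $n=2$. So the test of Theorem 3.2 is valid exactly when $\alpha<1$ or $n=2$.

The choice $\alpha=L=0$ already covers every semiconcave function, with $m=2$. For $f$ of class $C^2$ away from $\bar x$, it only requires

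$$f''(x)\big(f'(x),f'(x)\big)\le K\frac{|f'(x)|^3}{|x-\bar x|}\qquad\text{wherever }|f'(x)|>K|x-\bar x|.$$

Thus a one-sided bound on a single second derivative, imposed only where the gradient is large, can replace (4).

**Example 3.2.** For $1<q<\infty$, the $q$-Laplacian gives the Hessian cone

$$\operatorname{tr}A+(q-2)\nu^TA\nu\le0.$$

Theorem 3.3 applies for every such $q$. At a ridge pair, the left side equals $q+1-n$. So the test of Theorem 3.2 is valid exactly when $q>n-1$.

In particular, take $q=2$ and suppose that $f-C|x|^2$ is superharmonic for some $C$. Then $f$ is stable of order 2 for this cone, and (5) implies quadratic growth in the plane. This implication is false for $n\ge3$: by (7) and (9), the function of Theorem 2.1 then has its Laplacian bounded above.

The next example shows that $\Gamma$-stability reaches functions that are not even locally Lipschitz, and that its one-sided character matters.

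**Example 3.3.** Let $t_j=4^{-j}$, $z_j=t_je_1+t_j^2e_2$, $\xi_j=|x-z_j|/t_j^2$, and $\delta_j=\exp(-t_j^{-3/2})$. With $\chi$ as in Section 2, put

$$w(x)=\sum_{j\ge1}t_j^3\,\chi(\xi_j)\log\frac1{\xi_j^2+\delta_j},\qquad f_\pm(x)=|x|^2\pm w(x).$$

The supports are disjoint, and each ray meets only finitely many of them. Also, $0\le w\le C|x|^{3/2}$ and $w(z_j)=t_j^{3/2}$. Hence both $f_\pm$ are differentiable everywhere, with $f_\pm'(0)=0$ and $f_\pm''(0;h)=|h|^2$. Neither is Lipschitz near $0$, $\ell$-stable at $0$, or $O(|x|^2)$.

Outside the balls $\xi_j<1/4$, we have $|w'(x)|\le C|x|$. Inside them, $w''$ has an eigenvalue $-\sigma<0$ of multiplicity at least $n-1$, and the remaining eigenvalue lies in $[-\sigma,\sigma]$. So $w''$ satisfies (21), with $\alpha=0$ and $L=1$, for every $\nu$. Theorem 3.2(b) therefore applies to $f_+$ with $m=2$.

In contrast, $f_-(z_j)<0$ for all $j$, although $|f_+'(x)|$ and $|f_-'(x)|$ differ by at most $4|x|$.

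Finally, for $m=2$, the constant $K$ in (6) cannot be allowed to tend to infinity, however slowly.

**Example 3.4.** Let $K(r)\to\infty$ as $r\to0^+$. For $j\ge4$, choose $t_j>0$ with $t_{j+1}\le t_j/4$ and $K(r)\ge j^3$ for $r\le2t_j$. Let $\psi$ be smooth, supported in $B(0,1)$, with $\psi(0)=1$. Put $z_j=t_j(e_1+2e_2/j)$ and

$$f(x)=|x|^2-2\sum_{j\ge4}t_j^2\,\psi\big(j(x-z_j)/t_j\big).$$

The supports are disjoint, and each ray meets only finitely many of them. On the $j$th support, $|f'(x)|\le Cj|x|$ and $\|f''(x)\|\le Cj^2$. Thus $f$ is $C^1$, $f'(0)=0$, and $f''(0;h)=|h|^2$. For small $x\ne0$,

$$|f'(x)|\le K(|x|)\,|x|,\qquad f''(x)\le K(|x|)\,I.$$

A nonempty Hessian cone contains all pairs with $A\le0$. For any such cone, $f$ therefore satisfies (6), with $m=2$, once either occurrence of $K$ is replaced by $K(|x|)$. Yet $f(z_j)<0=f(0)$ for every $j$.
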